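# ON AFFINE EQUIVARIANT QUANTILE CONTOURS AND THE DISTRIBUTIONS THEY DETERMINE

Claude

*Autonomous unpublished manuscript*

Running Head: **Identification from Quantile Contours**

## Abstract

Affine equivariant $l_p$-quantile contours are computed in a coordinate system that depends on the distribution, so the classical uniqueness theorem for spatial quantiles does not apply to them. We show that for $d\ge2$ and $1<p<\infty$ the contours, labelled by their orders, still determine every non-atomic distribution on $\mathbb R^d$ that has finite moments of all orders below one. This holds however the coordinate system is chosen, and it covers the Cauchy distribution. For $p=2$, no single moment of order below one can replace this condition. Suppose that the coordinate system comes from the minimum covariance determinant functional, or from any S-functional whose kernel is twice continuously differentiable near zero. For every tail index below one, we construct a spherical distribution and a non-elliptical distribution, both with smooth positive densities, whose contours of every order are the same spheres.

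**Keywords and Phrases:** Characterization of distributions, eikonal equation, heavy tails, quantile contour plots, S-functionals, spatial depth, transformation-retransformation.

## 1 Introduction

Whether a family of central regions determines the distribution is one of the basic questions about any notion of multivariate quantile or depth. Zonoid regions determine distributions with a finite mean (Koshevoy and Mosler, 1997). Half-space depth regions determine empirical distributions (Struyf and Rousseeuw, 1999) but not all distributions (Nagy, 2021). For the geometric or spatial quantiles of Chaudhuri (1996), Koltchinskii (1997) proved that the quantile process determines the distribution without any moment condition, and Konen (2022) gave an inversion formula. Hallin and Konen (2024) review these results, and Dhar, Chakraborty and Chaudhuri (2014) base tests of fit on the characterization.

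Spatial quantiles are not affine equivariant. Chakraborty (2001) obtained equivariant $l_p$-quantiles by transformation and retransformation (TR), with a coordinate system selected to match a scatter matrix; see also Serfling (2010). For the scatter matrix he suggested the covariance matrix or the robust S-estimates of Davies (1987). He proposed the resulting $l_2$-contours for judging whether data follow a given elliptical distribution, and referred to Koltchinskii's theorem in discussing other distributions.

Two things separate a TR contour plot from that theorem. First, a contour records only the length of the index vector. This is harmless when the coordinate system is known. A convex function that is bounded below is determined, up to a constant, by the length of its gradient (Boulmezaoud, Cieutat and Daniilidis, 2018; Pérez-Aros, Salas and Vilches, 2021), and Koltchinskii's theorem then applies. Second, the contours of two different distributions are in general computed with two different norms, and the plot does not display the norm. When variances are finite and $p=2$, one can try to recover it from the expansion of extreme quantiles due to Girard and Stupfler (2017). Without moments, bounds on the growth of extreme quantiles are available (Singha, Kratz and Vadlamani, 2026), but they do not identify the norm. We know of no earlier result that says when the second difficulty can be overcome.

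In this paper we show that the boundary lies at moments of order one. Section 2 defines the contours and the scatter functionals. In Section 3 we prove that, for non-atomic distributions and $1<p<\infty$, finite moments of all orders below one suffice to recover both the norm and the distribution. We then construct, for $p=2$ and the usual high breakdown scatter functionals, examples showing that this cannot be improved to any fixed order below one. Section 4 draws the consequences for contour plots. The proofs are collected in the Appendix.

## 2 TR Quantile Contours And Scatter Functionals

Throughout, $d\ge2$, $1<p<\infty$, $1/p+1/q=1$, and $|x|$ is the Euclidean norm. A *frame* is a nonsingular $d\times d$ matrix $A$. Given a frame and a non-atomic probability measure $P$, put $N(x)=\|A^{-1}x\|_p$ and

$$\mathcal U_N[P](x)=\int\{N(x-y)-N(y)\}\,P(dy). \tag{2.1}$$

The integrand is bounded in $y$, so no moments are needed. For $0<\|u\|_q<1$ let $v=\|u\|_q\,A^{-1}u/\|A^{-1}u\|_q$, and let $v=0$ when $u=0$. Following Chakraborty (2001), a $u$-th *TR $l_p$-quantile* of $(P,A)$ is a minimizer of $\mathcal U_N[P](x)-v^TA^{-1}x$. The *contour of order $r$*, $0\le r<1$, is the set of all such quantiles with $\|u\|_q=r$. Two pairs *have the same contours* if their contours of order $r$ agree for every $r$.

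**Fact 2.1** *Let $N^*(\xi)=\|A^T\xi\|_q$ be the dual norm of $N$. The contour of order $r$ is the set on which*

$$O_{P,A}(x)=N^*\{\nabla\mathcal U_N[P](x)\} \tag{2.2}$$

*equals $r$. Hence two pairs have the same contours if and only if their functions (2.2) coincide.*

Indeed, (2.1) is convex and continuously differentiable, and the first order condition is $A^T\nabla\mathcal U_N[P](x)=v$. The map $u\mapsto v$ is a bijection of each $l_q$-sphere, and $O_{P,A}\le1$.

Multiplying $A$ by a positive constant does not change $O_{P,A}$. For $p=2$ only $AA^T$ matters. The contours are then affine equivariant if $AA^T$ is taken proportional to an affine equivariant scatter functional $\Sigma(P)$. We call these the *$\Sigma$-standardized contours* of $P$. They are the level sets of affine invariant spatial depth.

Fix $0<b<1$. We consider the following scatter functionals.

**(S)** Let $\kappa:[0,\infty)\to[0,1]$ be nonincreasing, with $\kappa(0)=1$, positive on $[0,1)$, zero on $(1,\infty)$, and twice continuously differentiable on some interval $[0,\epsilon]$. The *S-functional* (Davies, 1987) minimizes $\det\Sigma$ over pairs $(\mu,\Sigma)$, with $\Sigma$ positive definite, subject to

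$$\int\kappa\{(y-\mu)^T\Sigma^{-1}(y-\mu)\}\,P(dy)\ge b. \tag{2.3}$$

The biweight functional has $\kappa(s)=(1-s)_+^3$. The minimum volume ellipsoid has $\kappa=\mathbf 1_{[0,1]}$.

**(MCD)** The *minimum covariance determinant functional* (Rousseeuw, 1985; Butler, Davies and Jhun, 1993) is the conditional mean and covariance matrix of $P$ on a set of probability $b$, chosen to minimize the determinant of that matrix.

We say that the functional is *well defined* at $P$ if there is exactly one optimal pair $(\mu,\Sigma)$.

## 3 Identification From Contours: Main Results

### 3.1 A Sufficient Moment Condition

In the first Theorem the frames are arbitrary. They may depend on the distributions in any way.

**Theorem 3.1** *Let $P$ and $P'$ be non-atomic probability measures on $\mathbb R^d$, let $A$ and $A'$ be frames, and let $1<p,p'<\infty$. Suppose that the $l_p$-contours of $(P,A)$ are the same as the $l_{p'}$-contours of $(P',A')$.*

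*(a) If the norms $\|A^{-1}x\|_p$ and $\|A'^{-1}x\|_{p'}$ are proportional, then $P=P'$.*

*(b) If*

$$\int|y|^s\,P(dy)<\infty\quad\text{for every }0<s<1, \tag{3.1}$$

*then the two norms are proportional, and hence $P=P'$.*

No moment condition is placed on $P'$. Part (a) combines known ideas. For $p=2$ it follows from the results quoted in the Introduction, and uniqueness for $l_p$-potentials goes back to Gorin and Koldobskii (1987). The new assertion is (b). Its proof compares the two potentials along the directions in which the ratio of the norms is smallest and largest. If that ratio is not constant, the truncated first moment of $P$ must grow like a positive power of the truncation point.

### 3.2 Sharpness of the Condition

From now on $p=2$. If the frame is unrestricted, the boundary already appears within a familiar family.

**Theorem 3.2** *Let $P$ be the spherical $d$-variate $t$ distribution with $\gamma>0$ degrees of freedom. There exist a non-atomic $P'\ne P$ and a frame $A'$ such that $(P',A')$ and $(P,I_d)$ have the same $l_2$-contours if and only if $\gamma<1$.*

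This does not yet settle the question for the TR method, where $A'$ must be the frame that the scatter functional assigns to $P'$. Our main example meets that requirement exactly.

**Theorem 3.3** *Let $d\ge2$, $0<\gamma<1$ and $0<b<1$, and let $\Sigma(\cdot)$ be any functional of type (S) or (MCD). There are probability measures $P$ and $P'$ on $\mathbb R^d$ with the following properties.*

*(i) Both have infinitely differentiable densities lying between two positive multiples of $(1+|x|)^{-d-\gamma}$.*

*(ii) The functional is well defined at both. The matrix $\Sigma(P)$ is a multiple of $I_d$, and $\Sigma(P')$ is not.*

*(iii) $P$ is spherically symmetric, and $P'$ is not elliptically symmetric.*

*(iv) For every $0\le r<1$, the $\Sigma$-standardized contours of order $r$ of $P$ and $P'$ are the same sphere about the origin.*

Both distributions have finite moments of all orders below $\gamma$. Theorems 3.1 and 3.3 therefore give the following.

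**Corollary 3.4** *Fix a functional of type (S) or (MCD) and a number $s>0$. Consider the absolutely continuous distributions with a finite moment of order $s$ at which the functional is well defined. The $\Sigma$-standardized contours distinguish all members of this class if and only if $s\ge1$.*

The construction starts from a spherical density $f$ and a traceless symmetric matrix $H$. We keep the contours fixed, change the frame to $e^{tH}$, and solve an eikonal equation for the new potential. The corresponding density turns out to be

$$f(x)+t\,d\,(Hx)^T\nabla h(x)+O(t^2),\qquad h(x)=\int_0^1s^df(sx)\,ds. \tag{3.2}$$

For a tail $|x|^{-d-\gamma}$, the ratio $h/f$ is bounded exactly when $\gamma<1$. This is what keeps the new density positive.

It remains to choose $f$ so that the scatter functional of the new density reproduces the new frame. We find two densities for which the first order discrepancy has opposite signs, and mix them. The functionals are defined by non-convex optimization, so we also have to ensure that the resulting stationary point is the unique global optimum.

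## 4 Applications

### 4.1 Contour Plots as a Check of Elliptical Symmetry

Let $X_1,\ldots,X_n$ be i.i.d. Let $\hat A=\mathbf X(\hat\alpha)$ be the frame selected in Section 3.2 of Chakraborty (2001) from a scatter estimate $\hat\Sigma$. The sample version of (2.2) is

$$\hat O_n(x)=\left|\frac1{n-d-1}\sum_{i\notin\hat\alpha}\frac{\hat A^{-1}(x-X_i)}{|\hat A^{-1}(x-X_i)|}\right|,$$

with $0/0=0$.

**Corollary 4.1** *Let $P$ and $P'$ be as in Theorem 3.3. Assume that under each of them $\hat\Sigma$ converges in probability to the value of the functional, both being normalized to have determinant one. Then $\hat O_n$ converges in probability, uniformly on $\mathbb R^d$, to the same radial function under $P$ and under $P'$.*

Thus, with robust standardization, a limiting plot made of exact concentric spheres does not imply elliptical symmetry. In contrast, Theorem 3.1 shows that a non-atomic distribution with the contours of a given normal distribution, or of a $t$ distribution with at least one degree of freedom, must be that distribution.

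### 4.2 Restoring Identifiability

By Theorem 3.1(a), reporting the scatter matrix along with the contours removes the need for moments. Keeping the directions of the index vectors also suffices, under a mild condition on the densities.

**Proposition 4.2** *Let $P$ and $P'$ have densities that are bounded on compact sets. If the $u$-th TR $l_2$-quantiles of $(P,A)$ and $(P',A')$ agree for all $|u|<1$, then $P=P'$.*

Our examples are perturbative, and we do not determine how far apart two distributions with the same contours can be. We also leave open whether (3.1) is sharp for $p\ne2$, and whether it can be dropped for monotone M-functionals such as that of Tyler (1987).

## 5 Appendix: The Proofs

We use (2.1) for finite signed measures $m$ as well, and identify integrable functions with measures. Dominated convergence gives

$$\mathcal U_N[m](x)/N(x)\to m(\mathbb R^d)\quad\text{as }|x|\to\infty. \tag{5.1}$$

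In what follows a hat on a function or measure denotes its Fourier transform. If $\varphi$ is a Schwartz function with integral zero, Fubini's theorem gives $\int\mathcal U_N[m]\varphi\,dx=\int(N*\varphi)\,dm$. Consequently

$$\widehat{\mathcal U_N[m]}=\hat N\,\hat m \tag{5.2}$$

on any symmetric open set that omits the origin and on which the distribution $\hat N$ is a smooth function.

Theorem 3.1 needs two Lemmas. The first uses the standard representation of the Fourier transform of the $l_p$-norm (see Koldobsky, 2005). We include the proof because no moments are assumed.

**Lemma 5.1** *If $N(x)=\|A^{-1}x\|_p$ with $1<p<\infty$ and $\mathcal U_N[m]=0$, then $m=0$.*

**Proof:** A linear change of variables reduces the claim to $A=I_d$. Let $\beta$ be the Fourier transform of $e^{-|x|^p}$ on the line. It is an even entire function. For $z>0$, two integrations by parts give

$$\beta(z)=-z^{-2}\int_0^\infty(e^{-x^p})''\,(e^{izx}+e^{-izx})\,dx .$$

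Choose $\epsilon>0$ with $p\epsilon<\pi/2$, and rotate the path for $e^{\pm izx}$ to the ray $\arg x=\pm\epsilon$. On these rays $|(e^{-x^p})''|\le C|x|^{p-2}$. The rotated formula extends to the sector $|\arg z|<\epsilon/2$ and shows that $|\beta(z)|\le C(1+|z|)^{-1-p}$ there.

For a constant $c>0$ we have $N(x)=c\int_0^\infty\{1-\exp(-\|x/s\|_p^p)\}\,ds$. Off the coordinate hyperplanes, therefore,

$$\hat N(\xi)=-c\int_0^\infty s^d\prod_{j=1}^d\beta(s\xi_j)\,ds .$$

This function is even in each coordinate, and the bound in the sector makes it real analytic on each open orthant. It is not identically zero. Indeed, Fourier inversion and the identity $|s|=\pi^{-1}\int(1-\cos sx)x^{-2}dx$ give

$$\int_{\mathbb R^{d-1}}\hat N(1,\xi')\,d\xi'=-c(2\pi)^{d-1}\int_0^\infty s\beta(s)\,ds=-c(2\pi)^{d-1}\int_{\mathbb R}\frac{1-e^{-|x|^p}}{x^2}\,dx<0,$$

all integrals being absolutely convergent. Hence $\hat N\ne0$ on a dense set. By (5.2) and continuity, $\hat m=0$. $\square$

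The next Lemma is a known comparison principle for slopes (cf. Daniilidis and Salas, 2022).

**Lemma 5.2** *Let $U_1$ and $U_2$ be continuously differentiable convex functions that tend to infinity at infinity and have minimum zero. If $N^*(\nabla U_1)\le N^*(\nabla U_2)$ everywhere for some norm $N$, then $U_1\le U_2$.*

**Proof:** Fix $x_0$ and $0<\vartheta<1$, and put $\phi=U_2-\vartheta U_1$. Let $x_*$ minimize $U_2$ on the closed set $\{\phi\le\phi(x_0)\}$. Suppose that $a=N^*(\nabla U_2(x_*))>0$, and choose $e$ with $N(e)=1$ and $e^T\nabla U_2(x_*)=-a$. Then $e^T\nabla\phi(x_*)\le-(1-\vartheta)a$. A small step along $e$ lowers both $\phi$ and $U_2$, which is impossible.

So both gradients vanish at $x_*$, and $0=\phi(x_*)\le\phi(x_0)$. Now let $\vartheta\to1$. $\square$

**Proof of Theorem 3.1:** Write $P_1,P_2$ for the measures and $N_1,N_2$ for the norms, and put $U_i=\mathcal U_{N_i}[P_i]$. Rescale $N_2$ so that

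$$N_1\le N_2\le\omega N_1,\qquad N_1(e)=N_2(e)=1,\qquad N_1(e')=1,\quad N_2(e')=\omega$$

for some $\omega\ge1$ and some vectors $e,e'$.

By Fact 2.1, $N_1^*(\nabla U_1)=N_2^*(\nabla U_2)$. The two potentials thus have the same minimizers, which exist by (5.1). Translate both measures so that the origin is one of them. Then $\min U_i=U_i(0)=0$. Since $N_2^*\le N_1^*\le\omega N_2^*$, two applications of Lemma 5.2 give

$$U_1\le U_2\le\omega U_1. \tag{5.3}$$

If $\omega=1$, Lemma 5.1 yields $P_1=P_2$. This proves (a).

For (b), suppose that $\omega>1$, and choose $0<\epsilon<1$ with $\omega(1-\epsilon)^2>1$. Define

$$\delta_i(x,y)=2N_i(x)+2N_i(y)-N_i(x-y)-N_i(x+y).$$

The triangle inequality gives $0\le\delta_i(x,y)\le2\min\{N_i(x),N_i(y)\}$. Both norms are continuously differentiable away from the origin. Hence there is $K>1$ such that $\delta_i(x,y)\ge2(1-\epsilon)N_i(y)$ whenever $N_i(y)\le N_i(x)/K$.

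The function $s\mapsto\delta_i(x,sy)$ is concave and nonnegative on $[0,\infty)$, so it is nondecreasing. It follows that, for all $x$ and $y$,

$$\delta_i(x,y)\ge2(1-\epsilon)\min\{N_i(x)/K,\;N_i(y)\}.$$

Put

$$M_i(\rho)=\int\min\{\rho,N_i(y)\}\,P_i(dy),\qquad\Delta_i(x)=2N_i(x)-U_i(x)-U_i(-x)=\int\delta_i(x,y)\,P_i(dy).$$

Then

$$2(1-\epsilon)M_i\{N_i(x)/K\}\le\Delta_i(x)\le2M_i\{N_i(x)\}. \tag{5.4}$$

By (5.3), $\Delta_2(\rho e)\le\Delta_1(\rho e)$ and $\Delta_2(\rho e')\ge\omega\Delta_1(\rho e')$ for every $\rho>0$. With (5.4), these give

$$(1-\epsilon)M_2(\rho/K)\le M_1(\rho),\qquad M_2(\omega\rho)\ge\omega(1-\epsilon)M_1(\rho/K).$$

Combining the two inequalities, we obtain

$$M_1(K^2\omega\rho)\ge\omega(1-\epsilon)^2M_1(\rho)\quad\text{for all }\rho>0. \tag{5.5}$$

Choose $s<1$ so close to one that $(K^2\omega)^{1-s}<\omega(1-\epsilon)^2$. By (3.1), $M_1(\rho)\le\rho^{1-s}\int N_1^s\,dP_1=O(\rho^{1-s})$. Since $M_1(1)>0$, iterating (5.5) contradicts this bound. Hence $\omega=1$. $\square$

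We now prepare the examples. Fix $0<\gamma<1$, and write $\mathcal U$ for the Euclidean potential. Away from the origin, the Fourier transform of $|x|$ is $-c_d|\xi|^{-d-1}$ with $c_d>0$.

Let $\mathcal S^a$ be the space of smooth functions $k$ on $\mathbb R^d$ satisfying

$$|\partial^jk(x)|\le C_j(1+|x|)^{a-|j|}$$

for every multi-index $j$. The best constants are its seminorms. A family depending smoothly on a parameter $\zeta$ has *order $a$* on a set if the family and each of its $\zeta$-derivatives satisfy these bounds on that set, uniformly in $\zeta$.

Call a probability density *admissible* if it is radial, belongs to $\mathcal S^{-d-\gamma}$, and is bounded below by a positive multiple of $(1+|x|)^{-d-\gamma}$. Finally, put

$$H=\operatorname{diag}(d-1,-1,\ldots,-1),\qquad\Omega=(Hx)^T\nabla,\qquad D=x^T\nabla,\qquad Y(x)=\frac{x^THx}{|x|^2}.$$

On radial functions $\Omega=YD$.

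The operator in the next Lemma is the fractional Laplacian underlying the inversion formula of Konen (2022). What we need is its behavior in the tails.

**Lemma 5.3** *There is a continuous linear map $L:\mathcal S^{1-\gamma}\to\mathcal S^{-d-\gamma}$ such that $\int LW\,dx=0$ and $\mathcal U[LW]=W-W(0)$.*

**Proof:** First let $W$ be smooth and supported in $|x|\le2$. Define $L_0W$ by $\widehat{L_0W}=-c_d^{-1}|\xi|^{d+1}\hat W$. Away from the origin, the convolution kernel of $L_0$ is a multiple of $|x|^{-2d-1}$; the multiple is zero when $d$ is odd. Thus $L_0W\in\mathcal S^{-2d-1}$, and each seminorm is controlled by finitely many derivatives of $W$. Its integral is $\widehat{L_0W}(0)=0$.

By (5.2), the Fourier transform of $\mathcal U[L_0W]-W$ is supported at the origin, so this function is a polynomial. By (5.1) it is $o(|x|)$. It is therefore the constant $-W(0)$.

For general $W\in\mathcal S^{1-\gamma}$, a fixed smooth dyadic partition of unity gives

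$$W(x)=\sum_{l\ge0}2^{l(1-\gamma)}W_l(2^{-l}x).$$

Here the $W_l$ are supported in $|x|\le2$, and their derivatives are bounded by seminorms of $W$, uniformly in $l$. Set

$$LW(x)=\sum_{l\ge0}2^{-l(d+\gamma)}(L_0W_l)(2^{-l}x).$$

Since $0<d+\gamma<2d+1$,

$$|\partial^jLW(x)|\le C\sum_{l\ge0}2^{-l(d+\gamma+|j|)}(1+2^{-l}|x|)^{-2d-1-|j|}\le C'(1+|x|)^{-d-\gamma-|j|}.$$

The $l$-th term has $L^1$-norm $O(2^{-l\gamma})$. The integral and the potential can therefore be computed term by term. $\square$

Let $f_0,f_1$ be admissible. For $0\le\lambda\le1$ put $f_\lambda=(1-\lambda)f_0+\lambda f_1$ and $U_\lambda=\mathcal U[f_\lambda]$. This potential is smooth and radial, with positive definite Hessian. Hence $\nabla U_\lambda(x)=g_\lambda(|x|)\,x/|x|$, where $g_\lambda(0)=0$ and $g'_\lambda>0$.

We solve the eikonal equation by characteristics. The estimates at infinity are of the kind used in long range classical scattering (see Dereziński and Gérard, 1997).

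**Lemma 5.4** *There is $t_0>0$ and a family $U_{\lambda,t}(x)$, jointly smooth for $0\le\lambda\le1$, $|t|\le t_0$ and $x\in\mathbb R^d$, such that $U_{\lambda,0}=U_\lambda$, $U_{\lambda,t}(0)=0$ and*

$$|\nabla U_{\lambda,t}(x)|=g_\lambda(|e^{tH}x|). \tag{5.6}$$

*Moreover, $\nabla U_{\lambda,t}(x)-x/|x|$ has order $-\gamma$ on $|x|\ge1$, with parameter $\zeta=(\lambda,t)$.*

**Proof:** *Step 1: the case $t=0$.* For $\rho\ge1$ and $1/2\le|z|\le2$,

$$\nabla U_\lambda(\rho z)-\frac z{|z|}=\int\left(\frac{z-y}{|z-y|}-\frac z{|z|}\right)\rho^df_\lambda(\rho y)\,dy .$$

Split the integral with a smooth cutoff that equals one on $|y|\le1/8$ and zero on $|y|\ge1/4$.

In the inner part, the bracket and each of its $z$-derivatives are $O(|y|)$, while $\rho^df_\lambda(\rho y)\le C\rho^{-\gamma}|y|^{-d-\gamma}$. The product is integrable because $\gamma<1$. In the outer part, the cut-off density and each of its derivatives have $L^1$-norm $O(\rho^{-\gamma})$, and derivatives of the convolution can be placed on the density.

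The left side and all its $z$-derivatives are thus $O(\rho^{-\gamma})$, which proves the last assertion for $t=0$. Put

$$G_\zeta(x)=|\nabla U_\lambda(e^{tH}x)|^2 .$$

It follows that $G_\zeta-1$ has order $-\gamma$ on $\mathbb R^d$ for $|t|\le1$.

*Step 2: bounded sets.* Consider the Hamiltonian system

$$\dot x=v,\qquad\dot v=\tfrac12\nabla G_\zeta(x). \tag{5.7}$$

The origin is a hyperbolic equilibrium, with unstable subspace $v=g_\lambda'(0)e^{tH}x$. We use the unstable manifold theorem with parameters (Teschl, 2012, Section 9.2). It states that, for a smooth family of vector fields with a hyperbolic equilibrium, the local unstable manifold is tangent to the unstable subspace and is smooth jointly with the parameters. Here it is therefore a smooth graph $v=V_\zeta(x)$ over a small closed ball.

Along the whole unstable manifold, points and tangent vectors tend to zero in backward time. The energy $|v|^2-G_\zeta(x)$ and the symplectic form are preserved by the flow, so both vanish on the manifold. Any piece of it that is a smooth graph $v=V_\zeta(x)$ consequently satisfies $|V_\zeta|^2=G_\zeta$, and the Jacobian matrix of $V_\zeta$ is symmetric.

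For $t=0$ the unstable manifold is the graph of $\nabla U_\lambda$. Indeed, solutions of $\dot x=\nabla U_\lambda(x)$ solve (5.7) and tend to zero in backward time.

Let $R\ge2$ be given. In a fixed finite time, this gradient flow embeds the small ball onto a ball of radius greater than $3R$, for every $\lambda$. For small $t$, flow the local graph by (5.7) for the same time and project it to the $x$-space. The resulting map is still an embedding, and its image contains $|x|\le2R$. Thus $V_\zeta$ extends smoothly to $|x|\le2R$ when $|t|\le t_0(R)$.

*Step 3: trajectories outside the ball.* For $|\theta|=1$, start (5.7) at time $R$ from $(R\theta,V_\zeta(R\theta))$. Write time as $e^\tau$, with $\tau\ge\tau_0=\log R$, and set

$$x=e^\tau\eta,\qquad v=\eta+e^{-\gamma\tau}z .$$

The system becomes

$$\frac{d\eta}{d\tau}=e^{-\gamma\tau}z,\qquad\frac{dz}{d\tau}=-(1-\gamma)z+\Psi(\tau,\eta,\zeta), \tag{5.8}$$

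where $\Psi=\frac12e^{(1+\gamma)\tau}\nabla G_\zeta(e^\tau\eta)$. By Step 1, $\Psi$ and each of its derivatives are bounded for $\tau\ge0$ and $1/2\le|\eta|\le2$, with bounds independent of $R$.

The initial values are $\eta=\theta$ and $z=R^\gamma\{V_\zeta(R\theta)-\theta\}$. For $t=0$, Step 1 bounds this $z$ and its first $\theta$-derivatives independently of $R$. The same holds for $|t|\le t_0(R)$ after decreasing $t_0(R)$.

While $1/2\le|\eta|\le2$, variation of constants in (5.8) gives $|z|\le C$, and then $|\eta-\theta|\le CR^{-\gamma}/\gamma$. For large $R$ these bounds therefore hold for all $\tau\ge\tau_0$.

Let $\partial$ be a derivative of positive order in $(\theta,\zeta)$, and let $\|\cdot\|$ be the supremum over a finite interval $[\tau_0,\tau_1]$. Differentiating (5.8) gives

$$\|\partial\eta-\partial\eta(\tau_0)\|\le\frac{R^{-\gamma}}\gamma\|\partial z\|,\qquad\|\partial z\|\le|\partial z(\tau_0)|+\frac{C_1\|\partial\eta\|+\|E\|}{1-\gamma}.$$

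Here $C_1$ bounds the $\eta$-derivative of $\Psi$. The term $E$ involves only derivatives of $\Psi$ and derivatives of $\eta$ of lower order, and $E=0$ for a first $\theta$-derivative.

Take $R$ so large that $C_1R^{-\gamma}\le\gamma(1-\gamma)/2$. Induction on the order then bounds every $\partial\eta$ and $\partial z$ independently of $\tau_1$. Equation (5.8) supplies bounds for the derivatives that involve $\tau$. The same inequalities show that $\eta-\theta$ and its first derivatives in $(\tau,\theta)$ are $O(R^{-\gamma})$, with constants independent of $R$.

*Step 4: the global solution.* Define $X(y)=|y|\,\eta(\log|y|,y/|y|)$ for $|y|\ge R$, and $X(y)=y$ for $|y|\le R$. Fix $R$ so large that $X(y)-y$ has Lipschitz constant at most $1/2$. Then $X$ is a bi-Lipschitz bijection of $\mathbb R^d$, and it restricts to a diffeomorphism of $\{|y|\ge R\}$.

On that set $X$ has order $1$. So does its inverse, as is seen by applying the inverse function rule to $X(\rho y)/\rho$ on annuli. The trajectories thus form a graph $v=V_\zeta(x)$ over $|x|\ge R$. Near $|x|=R$ it agrees with the graph of Step 2, which is locally invariant.

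The resulting smooth field on $\mathbb R^d$ has a symmetric Jacobian matrix. It is therefore the gradient of a function $U_{\lambda,t}$ that vanishes at the origin and satisfies (5.6).

Finally, at $x=X(y)$ with $|y|\ge R$,

$$V_\zeta(x)-\frac x{|x|}=|y|^{-\gamma}z+\frac{|\eta|^2-1}{|\eta|(|\eta|+1)}\,\eta .$$

Because the energy is zero,

$$|\eta|^2-1=\{G_\zeta(x)-1\}-2|y|^{-\gamma}\eta^Tz-|y|^{-2\gamma}|z|^2 .$$

As functions of $y$, $\eta$ and $z$ have order $0$. Both displayed expressions therefore have order $-\gamma$, and composition with $X^{-1}$ preserves this. $\square$

**Lemma 5.5** *For $0\le\lambda\le1$ and all sufficiently small $t$ there are probability densities $f_{\lambda,t}$, continuous in $(\lambda,t)$ as elements of $\mathcal S^{-d-\gamma}$, with the following properties.*

*(i) $f_\lambda/2\le f_{\lambda,t}\le2f_\lambda$, and $f_{\lambda,t}$ is invariant under the group $O(1)\times O(d-1)$.*

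*(ii) Let $Z$ have density $f_{\lambda,t}$. The law of $e^{tH}Z$ with frame $e^{tH}$ has the same $l_2$-contours as $f_\lambda$ with frame $I_d$.*

*(iii) Put $h_\lambda(x)=\int_0^1s^df_\lambda(sx)\,ds$. Then, in $\mathcal S^{-d-\gamma}$ and uniformly in $\lambda$,*

$$f_{\lambda,t}=f_\lambda+t\,\Omega(f_\lambda+d\,h_\lambda)+O(t^2). \tag{5.9}$$

**Proof:** By Lemma 5.4, each $\zeta$-derivative of $U_{\lambda,t}$ of positive order has a gradient of order $-\gamma$ and vanishes at the origin. Since $\gamma<1$, it is bounded in $\mathcal S^{1-\gamma}$. Define

$$f_{\lambda,t}=f_\lambda+L(U_{\lambda,t}-U_\lambda).$$

Lemma 5.3 shows that this function has integral one and potential $U_{\lambda,t}$, and that it depends continuously on $(\lambda,t)$. It differs from $f_\lambda$ by $O(t)$ in $\mathcal S^{-d-\gamma}$. Admissibility now gives the bounds in (i).

The right side of (5.6) is invariant under $O(1)\times O(d-1)$. By Theorem 3.1(a), so is $f_{\lambda,t}$.

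For the first pair in (ii), the function (2.2) is $|\nabla U_{\lambda,t}(e^{-tH}x)|=g_\lambda(|x|)$. This proves (ii).

For (iii), drop the subscript $\lambda$, and let $\dot U$ be the $t$-derivative of $U_{\lambda,t}$ at zero. Taylor's formula gives $f_{\lambda,t}=f+tL\dot U+O(t^2)$, so we must identify $L\dot U$.

Differentiating the square of (5.6) gives $\partial\dot U/\partial\rho=\rho g'(\rho)Y$, where $\rho=|x|$. Hence $\dot U=(DU-U)Y$. Directly from its definition, and since $\gamma<1$, the function $h$ lies in $\mathcal S^{-d-\gamma}$ and satisfies

$$(D+d+1)h=f,\qquad\mathcal U[h](x)=\int_0^1s^{-1}U(sx)\,ds .$$

The second identity gives $D\,\mathcal U[h]=U$, so $\dot U=\Omega\,\mathcal U[f-h]$. The first gives $\hat f-\hat h=-D\hat h$.

Since $H$ is symmetric and traceless, the Fourier transform carries $\Omega$ to $-\Omega$. Away from the origin, (5.2) therefore yields

$$\widehat{L\dot U}=-|\xi|^{d+1}\,YD\{|\xi|^{-d-1}(\hat f-\hat h)\}=-Y(D-d-1)(\hat f-\hat h)=-YD(\hat f+d\,\hat h).$$

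The last expression is the Fourier transform of $\Omega(f+d\,h)$. Both $L\dot U$ and $\Omega(f+d\,h)$ are integrable, so they are equal. $\square$

**Proof of Theorem 3.2:** For $\gamma\ge1$, apply Theorem 3.1(b). For $\gamma<1$, the $t$ density $f$ is admissible. Apply Lemma 5.5 with $f_0=f_1=f$, and let $P'$ be the law of $e^{tH}Z$. Its density is $f_{0,t}(e^{-tH}x)$, which has the expansion (3.2) by (5.9). As $h$ is strictly decreasing in $|x|$, the function $\Omega h$ is not identically zero. Hence $P'\ne P$ for small $t\ne0$. $\square$

Theorem 3.3 also requires control of the scatter functional. In case (S), put $w(x)=w_0(x)=\kappa(|x|^2)$. In case (MCD), put $\kappa(s)=(1-s)_+$, $w(x)=\kappa(|x|^2)$ and $w_0(x)=\mathbf 1\{|x|\le1\}$.

For a positive density $k$, the integral $\int w_0(x/c)k(x)\,dx$ increases strictly and continuously from $0$ to $1$ as $c$ runs over $(0,\infty)$. Let $c(k)$ be the value of $c$ at which it equals $b$. For $\mu\in\mathbb R^d$ and traceless symmetric $B$, define

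$$F(k,c;\mu,B)=\int w(x)\,k(\mu+c\,e^Bx)\,dx .$$

We use this definition for any bounded function $k$.

**Lemma 5.6** *Let $k$ be a positive bounded density with $k(-x)=k(x)$. Suppose that $F(k,c(k);\cdot)$ attains its maximum at $(\mu,B)=(0,0)$ and nowhere else. Then the functional is well defined at $k$, with location zero and scatter a multiple of $I_d$.*

**Proof:** Write $c=c(k)$ and $F(\mu,B)=F(k,c;\mu,B)$.

In case (S), $c^dF(\mu,B)$ is the left side of (2.3) at $(\mu,c^2e^{2B})$, and $c^dF(0,0)=b$. Hence $(0,c^2I_d)$ is the only feasible pair with determinant $c^{2d}$. Dilating a feasible pair of smaller determinant would produce a pair of determinant $c^{2d}$ with value greater than $b$, which is impossible.

In case (MCD), let $C_0$ be the conditional covariance matrix on the ball $|y|\le c$. Let $E$ be a set of probability $b$, with conditional mean $\mu$ and conditional covariance matrix $\sigma^2e^{2B}$. Then

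$$b\Big(1-\frac{d\sigma^2}{c^2}\Big)=\int_E\Big(1-\frac{|e^{-B}(y-\mu)|^2}{c^2}\Big)k(y)\,dy\le c^dF(\mu,B)\le c^dF(0,0)=b\Big(1-\frac{\operatorname{tr}C_0}{c^2}\Big).$$

Thus $\sigma^2\ge\operatorname{tr}C_0/d\ge(\det C_0)^{1/d}$, and the first of these inequalities is strict unless $(\mu,B)=(0,0)$. So the ball is optimal, and every optimal set has $\mu=0$ and $B=0$. $\square$

We record three properties of $F$.

**(F1)** $F(k,c;\mu,B)\to0$ as $(\mu,B)\to\infty$, uniformly over $1/2\le c\le2$ and $|k(x)|\le C(1+|x|)^{-d-\gamma}$.

To see this, fix $R$. The set $\{|x|\le1:|\mu+ce^Bx|\le R\}$ lies in a slab of width $4R/\|e^B\|$, and it is empty if $|\mu|>R+2\|e^B\|$. Since $B$ is traceless, $\|e^B\|\to\infty$ as $B\to\infty$. The volume of the set therefore tends to zero, while off the set the integrand is $O(R^{-d-\gamma})$.

**(F2)** If $k$ is radial and nonincreasing, then $F(k,1;\cdot)$ is maximal at the origin. The maximum is unique if $k$ is strictly decreasing.

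Indeed, almost everywhere $w(x)=\int\mathbf 1\{|x|<s\}\,\nu(ds)$ for a probability measure $\nu$ on $(0,1]$. Among sets of a given volume, the centered ball has the largest integral of $k$. It does so uniquely, up to null sets, when $k$ is strictly decreasing.

**(F3)** For smooth radial $k$, with radial derivative $k'$, put

$$a_k(\rho)=-\rho^{d+1}k'(\rho),\qquad I_1(k)=\int\rho^{-2}a_k\,d\nu,\qquad I_2(k)=\int a_k\,d\nu .$$

The origin is a critical point of $F(k,1;\cdot)$, and the Hessian there is the quadratic form

$$-I_1(k)\int_{|\theta|=1}(\mu^T\theta)^2\,d\theta-I_2(k)\int_{|\theta|=1}(\theta^TB\theta)^2\,d\theta . \tag{5.10}$$

The gradient and the mixed terms vanish by symmetry. The other two terms are $\int w\,(\mu^T\nabla)^2k\,dx$ and $\int w\,\{(Bx)^T\nabla\}^2k\,dx$. The divergence theorem on each ball $|x|<s$ evaluates them as in (5.10).

Finally, define

$$n(\rho)=\int_{(\rho,1]}s^{-1}\nu(ds),\qquad I_3(k)=\int_0^1a_k(\rho)\,n(\rho)\,d\rho,\qquad\Gamma(k)=I_2(k)+d\,I_3(k).$$

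The sign of $\Gamma$ will give the direction of the discrepancy between the new frame and the new scatter matrix.

**Lemma 5.7** *There are admissible densities $f_0$ and $f_1$ with $c(f_0)=c(f_1)=1$ and $\Gamma(f_0)>0>\Gamma(f_1)$, such that each $F(f_i,1;\cdot)$ has a unique maximum, at the origin, with negative definite Hessian.*

**Proof:** Let $f_0$ be the $t$ density with $\gamma$ degrees of freedom, scaled so that $c(f_0)=1$. Since $a_{f_0}>0$, it has all the required properties by (F2) and (F3). We obtain $f_1$ by adding three terms to it.

*Changing the sign of $\Gamma$.* On some interval $(0,\rho_0)$ with $\rho_0<1$, the measure $\nu$ has density $-2\rho\kappa'(\rho^2)$. In particular, $n(\rho)$ has a finite positive limit as $\rho\to0$.

Regard $I_1,I_2,I_3$ as linear functionals of $a\in C_c^\infty(0,\rho_0)$. If $I_3$ were a linear combination of $I_1$ and $I_2$, there would be constants $c_1,c_2$ with

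$$n(\rho)=(c_1\rho^{-1}+c_2\rho)\,\kappa'(\rho^2)=c_1\kappa'(0)\rho^{-1}+O(\rho).$$

The right side cannot have a finite positive limit. Hence there is $a\in C_c^\infty(0,\rho_0)$ with $I_1=I_2=0$ and any prescribed value of $I_3$.

Put $\psi(x)=\int_{|x|}^\infty a(\rho)\rho^{-d-1}d\rho$. This function is smooth and supported in the unit ball, and $a_\psi=a$. We choose $a$ so that

$$I_1(\psi)=I_2(\psi)=0,\qquad\Gamma(\psi)=-2\Gamma(f_0).$$

By (F3), $F(f_0+\psi,1;\cdot)$ has a critical point with negative definite Hessian at the origin. The origin is therefore its unique maximizer on some open neighborhood $\mathcal N$.

*Making the maximum global.* Choose a smooth, compactly supported, radial and nonincreasing $\chi\ge0$ that equals one exactly on the closed unit ball. Take its integral so large that $\int(w_0-b)\chi\,dx<0$. Since $a_\chi=0$ on $(0,1]$, we have $\Gamma(\chi)=0$.

Clearly $F(\chi,1;\mu,B)\le\int w\,dx$. Because $w>0$ on the open unit ball, equality requires the ellipsoid $\mu+e^B\{|x|<1\}$ to lie in the closed unit ball. The two have equal volumes, so equality holds only at $(\mu,B)=(0,0)$. By (F1) and continuity, $F(\chi,1;\cdot)$ stays a positive distance below its maximum outside $\mathcal N$.

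The function $F(f_0+\psi,1;\cdot)$ is bounded. For large $K$, therefore, $k=f_0+\psi+K\chi$ satisfies $k\ge f_0$ and $\int(w_0-b)k\,dx<0$, and $F(k,1;\cdot)$ has a unique global maximum at the origin. The Hessian there is still negative definite, and $\Gamma(k)=-\Gamma(f_0)$.

*Fixing the scale.* Put $\chi_\delta(x)=\delta^{-d}\chi(x/\delta)$. As $\delta\to0$,

$$\int(w_0-b)\chi_\delta\,dx\to(1-b)\int\chi\,dx>0 .$$

For small $\delta$ there is thus a number $M_\delta>0$, bounded as $\delta\to0$, with $\int(w_0-b)(k+M_\delta\chi_\delta)\,dx=0$. Also, $a_{\chi_\delta}(\rho)=a_\chi(\rho/\delta)$ is bounded and tends to zero pointwise, so $\Gamma(\chi_\delta)\to0$.

Fix $\delta$ so small that $\Gamma(k+M_\delta\chi_\delta)<0$, and let $f_1$ be $k+M_\delta\chi_\delta$ divided by its integral. It is admissible and $c(f_1)=1$. By (F2), adding $M_\delta\chi_\delta$ preserves the unique maximum and the negative definite Hessian. $\square$

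**Proof of Theorem 3.3:** Apply Lemma 5.5 to the two densities of Lemma 5.7. Put

$$c_{\lambda,t}=c(f_{\lambda,t}),\qquad F_{\lambda,t}=F(f_{\lambda,t},c_{\lambda,t};\cdot).$$

The scale $c_{\lambda,t}$ is continuous in $(\lambda,t)$, and $c_{\lambda,0}=1$. Hence $F_{\lambda,0}=(1-\lambda)F_{0,0}+\lambda F_{1,0}$.

By Lemma 5.7 and (F1), there are a ball $\mathcal N$ about the origin and $\epsilon>0$ with the following property. For every $\lambda$, the Hessian of $F_{\lambda,0}$ has eigenvalues at most $-\epsilon$ on $\mathcal N$, and $F_{\lambda,0}\le F_{\lambda,0}(0,0)-\epsilon$ outside $\mathcal N$.

As $t\to0$, $F_{\lambda,t}\to F_{\lambda,0}$ with two derivatives on compact sets, uniformly in $\lambda$. By (F1), the functions themselves converge uniformly on the whole parameter space. So for small $t$ and every $\lambda$, $F_{\lambda,t}$ is strictly concave on $\mathcal N$ and smaller than $F_{\lambda,t}(0,0)$ outside $\mathcal N$. If the origin is a critical point of $F_{\lambda,t}$, it is therefore the unique global maximizer.

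By the invariance in Lemma 5.5(i), the gradient of $F_{\lambda,t}$ at the origin is a multiple of $(0,H)$. The origin is thus critical exactly when

$$J(\lambda,t)=\int w(x)\,(\Omega f_{\lambda,t})(c_{\lambda,t}x)\,dx$$

vanishes. The radial term $f_\lambda$ in (5.9) contributes zero to this integral at every scale. Hence, by (5.9) and (5.10),

$$\lim_{t\to0}\frac{J(\lambda,t)}t=\int w\,\Omega^2(f_\lambda+d\,h_\lambda)\,dx=-\{I_2(f_\lambda)+d\,I_2(h_\lambda)\}\int_{|\theta|=1}Y^2d\theta .$$

Differentiating the definition of $h_\lambda$ gives $a_{h_\lambda}(s)=s^{-1}\int_0^sa_{f_\lambda}(\rho)\,d\rho$. By Fubini's theorem, $I_2(h_\lambda)=I_3(f_\lambda)$. The limit is therefore a negative multiple of $\Gamma(f_\lambda)$.

Fix a small $t>0$. Then $J(0,t)<0<J(1,t)$, and by continuity $J(\lambda,t)=0$ for some $\lambda$. For this $\lambda$, Lemma 5.6 applies to both $f_\lambda$ and $f_{\lambda,t}$.

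Let $P$ have density $f_\lambda$, let $Z$ have density $f_{\lambda,t}$, and let $P'$ be the law of $e^{tH}Z$. Property (i) follows from Lemma 5.5(i). By equivariance, the functional is well defined at $P'$ and $\Sigma(P')$ is a multiple of $e^{2tH}$, which proves (ii). Thus $e^{tH}$ is a frame for the $\Sigma$-standardized contours of $P'$. Lemma 5.5(ii) and the strict monotonicity of $g_\lambda$ give (iv).

Finally, suppose that $P'$ is elliptically symmetric. Then so is $Z$. The scatter functional of $Z$ is a multiple of $I_d$ and is preserved by all affine symmetries of $Z$, so $Z$ must be spherically symmetric. Its potential is then radial, contrary to (5.6). This proves (iii). $\square$

**Proof of Corollary 4.1:** The value of $\hat O_n$ is unchanged if $\hat A$ is replaced by $(\hat A\hat A^T)^{1/2}$ normalized to determinant one. Corollary 3.8 of Chakraborty (2001) states that the normalized $\hat A\hat A^T$ converges in probability to the limit of the normalized $\hat\Sigma$, provided the $(d+1)$-th power of the density is integrable. Our densities are bounded, so the replacement frame converges to a population frame $A$.

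The unit vector $A^{-1}z/|A^{-1}z|$ is continuous in $A$, uniformly in $z\ne0$. Omitting $d+1$ observations changes the average by $O(1/n)$. It thus suffices to treat the full sample with the fixed frame $A$.

The vector $z/|z|$ is a constant multiple of $\int_{|\theta|=1}\theta\,\operatorname{sign}(\theta^Tz)\,d\theta$. The Glivenko–Cantelli theorem for half-spaces therefore gives uniform convergence to (2.2). By Theorem 3.3(iv), the two limits are the same radial function. $\square$

**Proof of Proposition 4.2:** Let $R(x)=A^T\nabla\mathcal U_N[P](x)$, and define $R'$ in the same way from $(P',A')$. Since $P$ has a density, $|R(x)|<1$, so every $x$ is a quantile. Equality of the quantiles gives $R'=\Phi\circ R$, where

$$\Phi(v)=|v|\,Tv/|Tv|,\qquad\Phi(0)=0,\qquad T=A'^{-1}A .$$

The Hessian of $|x|$ is $O(1/|x|)$, which is locally integrable for $d\ge2$, and the densities are locally bounded. Hence $R$ and $R'$ are differentiable at the common median, where both vanish. Their derivatives $D_1,D_2$ there are nonsingular, because neither distribution is carried by a line.

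The map $\Phi$ is continuous and positively homogeneous, so $D_2x=\Phi(D_1x)$ for all $x$. Thus $\Phi$ is linear. Every nonzero vector is an eigenvector of $T^{-1}\Phi$, and therefore $|v|/|Tv|$ is constant. The two norms are proportional, and Theorem 3.1(a) applies. $\square$

## References

BOULMEZAOUD, T.Z., CIEUTAT, P. AND DANIILIDIS, A. (2018). Gradient flows, second-order gradient systems and convexity. *SIAM Journal on Optimization*, **28**, 2049–2066.

BUTLER, R.W., DAVIES, P.L. AND JHUN, M. (1993). Asymptotics for the minimum covariance determinant estimator. *The Annals of Statistics*, **21**, 1385–1400.

CHAKRABORTY, B. (2001). On affine equivariant multivariate quantiles. *Annals of the Institute of Statistical Mathematics*, **53**, 380–403.

CHAUDHURI, P. (1996). On a geometric notion of quantiles for multivariate data. *Journal of the American Statistical Association*, **91**, 862–872.

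DANIILIDIS, A. AND SALAS, D. (2022). A determination theorem in terms of the metric slope. *Proceedings of the American Mathematical Society*, **150**, 4325–4333.

DAVIES, P.L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *The Annals of Statistics*, **15**, 1269–1292.

DEREZIŃSKI, J. AND GÉRARD, C. (1997). *Scattering Theory of Classical and Quantum N-Particle Systems*, Berlin: Springer.

DHAR, S.S., CHAKRABORTY, B. AND CHAUDHURI, P. (2014). Comparison of multivariate distributions using quantile–quantile plots and related tests. *Bernoulli*, **20**, 1484–1506.

GIRARD, S. AND STUPFLER, G. (2017). Intriguing properties of extreme geometric quantiles. *REVSTAT – Statistical Journal*, **15**, 107–139.

GORIN, E.A. AND KOLDOBSKII, A.L. (1987). On potentials of measures in Banach spaces. *Siberian Mathematical Journal*, **28**.

HALLIN, M. AND KONEN, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499.

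KOLDOBSKY, A. (2005). *Fourier Analysis in Convex Geometry*, Providence: American Mathematical Society.

KOLTCHINSKII, V. (1997). M-estimation, convexity and quantiles. *The Annals of Statistics*, **25**, 435–477.

KONEN, D. (2022). Recovering a probability measure from its multivariate spatial rank. arXiv:2208.11551.

KOSHEVOY, G. AND MOSLER, K. (1997). Zonoid trimming for multivariate distributions. *The Annals of Statistics*, **25**, 1998–2017.

NAGY, S. (2021). Halfspace depth does not characterize probability distributions. *Statistical Papers*, **62**, 1135–1139.

PÉREZ-AROS, P., SALAS, D. AND VILCHES, E. (2021). Determination of convex functions via subgradients of minimal norm. *Mathematical Programming*, **190**, 561–583.

ROUSSEEUW, P.J. (1985). Multivariate estimation with high breakdown point. *Mathematical Statistics and Applications, Vol. B*, eds. W. Grossmann, G. Pflug, I. Vincze and W. Wertz, Dordrecht: Reidel, pp. 283–297.

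SERFLING, R. (2010). Equivariance and invariance properties of multivariate quantile and related functions, and the role of standardisation. *Journal of Nonparametric Statistics*, **22**, 915–936.

SINGHA, S., KRATZ, M. AND VADLAMANI, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.

STRUYF, A. AND ROUSSEEUW, P.J. (1999). Halfspace depth and regression depth characterize the empirical distribution. *Journal of Multivariate Analysis*, **69**, 135–153.

TESCHL, G. (2012). *Ordinary Differential Equations and Dynamical Systems*, Providence: American Mathematical Society.

TYLER, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics*, **15**, 234–251.
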